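\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{A Short Proof of the Uniform Risk Bound for\\ Dynamic Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic linear programming discriminant (DLPD) rule of Jiang, Chen and Leng classifies high-dimensional Gaussian data whose means and covariance depend on a covariate. Their main theorem bounds its excess misclassification rate uniformly over the covariate. This paper derives that bound from one concentration inequality, one Taylor expansion and a few lines of deterministic algebra. The rule, the tuning parameter, the sparsity threshold, the rate and the probability are unchanged. The hypotheses do need a correction: we show that the theorem is false if smoothness is imposed only entry by entry, as in its original statement. We add one condition on smoothness along the discriminant direction and one on derivatives at the boundary of the support, and prove that neither can be deleted. Both are automatic when smoothness is measured in the Euclidean and operator norms.
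\end{abstract}

\noindent{\bf Key Words:} {\it Contraction principle; Dantzig selector; Discriminant analysis; Excess risk; Kernel smoothing.}

\section{Introduction}
When two populations change with a covariate such as time or tumor size, the rule that separates them should change too. Jiang, Chen and Leng (2020), henceforth JCL, obtain such a rule by feeding kernel estimates into a Dantzig selector. Their Theorem 1 (we use the numbering of the arXiv version) states that its misclassification rate approaches the Bayes risk uniformly in the covariate, at a rate linear in the $\ell_1$ norm of the discriminant direction.

The aim of this paper is a short and complete proof of this bound. Two observations do most of the work. First, the excess risk is quadratic in the estimation error, so a crude bound on that error suffices. Second, every random quantity that has to be controlled is read off from a single empirical process.

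The theorem cannot be proved under its printed hypotheses alone, because it fails already for an identity covariance matrix and a constant mean difference (Theorem~\ref{counter}). We prove its full conclusion after adding conditions (A7) and (A8) below.

\subsection{The setup}
Let $U$ be a covariate with support $\Omega\subset\mathbb R^d$, where $d$ is fixed. Given $U=u$, the two populations are $X\sim N_p(\mu_X(u),\Sigma(u))$ and $Y\sim N_p(\mu_Y(u),\Sigma(u))$, with equal prior probabilities. Define the following functions of $u$:
\[
\mu=\frac{\mu_X+\mu_Y}{2},\quad \delta=\mu_X-\mu_Y,\quad \beta=\Sigma^{-1}\delta,\quad \Delta=(\beta^T\Sigma\beta)^{1/2},\quad b=\frac{\beta}{\Delta}.
\]
The Bayes rule assigns a new observation $(Z,u)$ to the first population when $\{Z-\mu(u)\}^T\beta(u)\ge0$. Its conditional risk is $R(u)=\Phi(-\Delta(u)/2)$, where $\Phi$ is the standard normal distribution function, with density $\phi$.

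We observe two independent random samples $(X_i,U_i)_{i\le n_1}$ and $(Y_j,V_j)_{j\le n_2}$. With $n=n_1+n_2$, put
\[
h=\Big(\frac{\log p}{n}\Big)^{\frac1{4+d}},\qquad r=h^2,\qquad s=\sup_{u\in\Omega}\frac{|\beta(u)|_1}{\Delta(u)} .
\]
The bound of JCL says that the excess risk is uniformly $O(rs)$ whenever $rs\to0$.

\subsection{Existing works}
The only argument for this bound that we know is the original one. It passes through four uniform deviation lemmas, for the density, the means, the covariance entries and the feasibility of $\beta$ (Lemmas 3--6 of JCL). It then expands three quantities separately and recombines them in a ratio. The third expansion has a gap. It bounds $\hat\beta^T\Sigma\hat\beta-\hat\beta^T\hat\delta$ by the constraint defining $\hat\beta$, but that constraint involves $\hat\Sigma$, not $\Sigma$. Exchanging the two matrices entrywise costs $r|\beta|_1^2$, which is too much. A term quadratic in $|\beta|_1$ does appear in the static theory of Cai and Liu (2011, Theorem 3). Our proof uses neither an entrywise bound on $\hat\Sigma-\Sigma$ nor the feasibility of $\beta$.

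The ingredients have clear precedents. Girard (2009) relates the excess risk to the geometric errors of a linear rule. Quadratic bounds like our Lemma~\ref{risk} are used by Cai and Zhang (2019), and by Bao and Liu (2022, Proposition 2.1) for a different, spline-based dynamic rule. The one-sided inequality \eqref{lower}, which closes the gap, is of the type proved for identically distributed data by Raskutti, Wainwright and Yu (2010) and Oliveira (2016). We get it from first absolute moments, by the symmetrization and contraction argument of Plan and Vershynin (2014, Lemma 2.1). The last step of the proof is the usual basic inequality for the Dantzig selector (Cand\`es and Tao, 2007; Bickel, Ritov and Tsybakov, 2009). None of these results is assumed here. We rely only on linear programming duality and the textbook inequality \eqref{contraction}.

Section 2 recalls the rule. Section 3 states the risk bound and the counterexamples, and Section 4 comments on their scope. The proofs are in the Appendix.

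\section{The dynamic linear programming discriminant rule}
We write $|v|_q$ for the $\ell_q$ norm, $|v|_0$ for the number of nonzero entries, $\|A\|$ for the operator norm, and $x_+=\max(x,0)$. For a univariate kernel $K$ and $H={\rm diag}(h_1,\dots,h_d)$, let $K_H(t)=\prod_k h_k^{-1}K(t_k/h_k)$.

Given a bandwidth matrix $H_x$, the local average of a function $g$ over the first sample and its population counterpart are
\begin{equation}\label{local}
\hat E_u g=\frac{\sum_i K_{H_x}(U_i-u)g(X_i,U_i)}{\sum_i K_{H_x}(U_i-u)},\qquad
E_u g=\frac{E\{K_{H_x}(U-u)g(X,U)\}}{EK_{H_x}(U-u)} .
\end{equation}
Set $\hat\mu_X(u)=\hat E_uX$ and $\hat\Sigma_X(u)=\hat E_uXX^T-\hat\mu_X(u)\hat\mu_X(u)^T$. The second sample and a bandwidth matrix $H_y$ give $\hat\mu_Y$ and $\hat\Sigma_Y$ in the same way. Let
\[
\hat\mu=(\hat\mu_X+\hat\mu_Y)/2,\qquad \hat\delta=\hat\mu_X-\hat\mu_Y,\qquad \hat\Sigma=(n_1\hat\Sigma_X+n_2\hat\Sigma_Y)/n,
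\]
and let $\hat\beta(u)$ be any measurably chosen solution of
\begin{equation}\label{lp}
\text{minimize } |x|_1\quad\text{subject to}\quad |\hat\Sigma(u)x-\hat\delta(u)|_\infty\le\lambda_n ,
\end{equation}
with $\hat\beta(u)=0$ if the program is undefined or infeasible. The DLPD rule assigns $(Z,u)$ to the first population when $\{Z-\hat\mu(u)\}^T\hat\beta(u)\ge0$. Its misclassification rate given the data and $u$ is denoted by $\hat R(u)$.

\section{Theory}
\subsection{Upper bound analysis}
We start from a deterministic bound, valid for arbitrary vectors $\hat\mu$ and $\hat\beta$.

\begin{lem}\label{risk}
At every $u$ with $\Delta(u)>0$, suppressing the argument $u$,
\[
0\le\hat R-R\le\frac{4(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)+\{\hat\beta^T(\hat\mu-\mu)\}^2}{\Delta^2}.
\]
\end{lem}

In the following assumptions, $K$, $f$, $\Omega$ and the positive constants $L$ and $B$ do not depend on $n$ or $p$.
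\begin{itemize}
\item[(A1)] $K$ is a symmetric, bounded, Lipschitz probability density with a finite second moment.
\item[(A2)] $n_1\asymp n_2$, $\log p=o(n)$ and $\log n=O(\log p)$ as $n,p\to\infty$.
\item[(A3)] The $U_i$ and $V_j$ have a common density $f$, supported on a compact box $\Omega$. On $\Omega$, it is positive and twice continuously differentiable.
\item[(A4)] All diagonal entries of $H_x$ and $H_y$ are of exact order $h$.
\item[(A5)] On $\Omega$, the eigenvalues of $\Sigma$ lie in $[1/L,L]$ and $\Delta\ge B$.
\item[(A6)] The entries of $\mu_X$, $\mu_Y$ and $\Sigma$ are twice continuously differentiable on $\Omega$. They and their first two derivatives are bounded by $L$.
\end{itemize}
These are the assumptions of JCL with three conventions made explicit. A kernel is understood to be a density with finite variance. The support is a box, as it is in their proofs. The bounds in (A6) are uniform in $p$, as in their Section 3.2 and the proof of their Lemma 5. The next two conditions are new.
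\begin{itemize}
\item[(A7)] For each $u\in\Omega$, the first derivatives of $t\mapsto b(u)^T\mu_X(t)$ and $t\mapsto b(u)^T\mu_Y(t)$ are bounded by $L$ on $\Omega$. So are the first two derivatives of each entry of $t\mapsto\Sigma(t)b(u)$.
\item[(A8)] On the boundary $\partial\Omega$, the norms $|\partial_k\mu_X|_2$, $|\partial_k\mu_Y|_2$ and $\|\partial_k\Sigma\|$, $1\le k\le d$, are at most $L\sqrt s$.
\end{itemize}
Condition (A7) lets the standardized score $b(u)^TX$ be smoothed like one more coordinate of $X$. JCL treat it in this way in the proof of their Lemma 6, although (A6) gives (A7) only with a constant of order $s$. In particular, (A7) is automatic when $s$ is bounded. Condition (A8) is needed because the kernel bias near $\partial\Omega$ has order $h$, not $h^2$.

If the derivatives in (A6) are bounded in the Euclidean norm for the means and in the operator norm for $\Sigma$, then both conditions hold with a larger constant, since $|b|_2\le L^{1/2}$ and $s\ge L^{-1/2}$.

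\begin{thm}\label{main}
Assume (A1)--(A8) and $rs\to0$. Fix $M>0$ and take $\lambda_n=Cr\sup_{u\in\Omega}\Delta(u)$, where $C$ is a sufficiently large constant. Then, with probability at least $1-O(p^{-M})$,
\begin{equation}\label{bound}
\sup_{u\in\Omega}|\hat R(u)-R(u)|=O\left(\Big(\frac{\log p}{n}\Big)^{\frac2{4+d}}\sup_{u\in\Omega}\frac{|\beta(u)|_1}{\Delta(u)}\right).
\end{equation}
Without (A8), the same bound holds uniformly on each fixed compact subset of the interior of $\Omega$. With or without (A8), $E_U\hat R(U)-E_UR(U)\to0$ in probability.
\end{thm}

Since $|b|_1^2\le|b|_0|b|_2^2\le L|\beta|_0$, the exactly sparse case follows.

\begin{cor}
In Theorem~\ref{main}, the condition $rs\to0$ holds whenever $\sup_u|\beta(u)|_0=o\{(n/\log p)^{4/(4+d)}\}$.
\end{cor}

\subsection{The added conditions cannot be deleted}
The models in the next theorem have $d=1$, $\Omega=[0,1]$, $\Sigma=I_p$ and $\Delta=1$. They satisfy all the hypotheses of Theorem 1 of JCL as printed, so each is a counterexample to that statement.

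\begin{thm}\label{counter}
There are two sequences of models satisfying (A1)--(A6) and $rs\to0$, and a constant $c>0$, with the following properties for $\lambda_n=Cr$ and every fixed $C>0$.
\begin{itemize}
\item[(i)] The first satisfies (A8), and $P\{E_U\hat R(U)-E_UR(U)\ge c\}\to1$.
\item[(ii)] The second satisfies (A7), and $P\{\hat R(0)-R(0)\ge c\}\to1$.
\end{itemize}
\end{thm}

\section{Conclusion and discussion}
The uniform risk bound requires only two facts about $\hat\Sigma$: it is accurate in the single direction $\beta$, and it is not too small in any direction of moderate $\ell_1$ norm. Both come from the concentration inequality that also handles the means.

We do not claim that (A7) and (A8) are the weakest possible corrections. The shape of $\Omega$ matters only through its convexity and the lower bound in \eqref{mass}. Nonnegativity of the kernel is used in an essential way, and signed kernels are not covered. The relative risk bound and the minimax lower bound of JCL are separate results, which we have not reproved.

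\appendix
\section*{Appendix A}
Throughout, $n$ is large. The notation $\lesssim$ and $O(\cdot)$ hides constants that depend only on $M$ and the fixed quantities in the assumptions.

\medskip\noindent{\bf Proof of Lemma~\ref{risk}.}
The lower bound is the optimality of the Bayes rule. Write $|v|_\Sigma=(v^T\Sigma v)^{1/2}$. For $\hat\beta\ne0$, let $\theta$ be the angle between $\hat\beta$ and $\beta$ in this norm. The score $(Z-\hat\mu)^T\hat\beta$ is Gaussian in each population, so
\begin{equation}\label{formula}
\hat R=\tfrac12\Phi(-a+y)+\tfrac12\Phi(-a-y),\qquad a=\frac\Delta2\cos\theta,\quad y=\frac{\hat\beta^T(\hat\mu-\mu)}{|\hat\beta|_\Sigma}.
\end{equation}
Let $\epsilon=|\hat\beta-\beta|_\Sigma/\Delta$. The upper bound is trivial if $\epsilon>1/2$. Otherwise $|\hat\beta|_\Sigma\ge\Delta/2$, the angle is acute and $\sin\theta\le\epsilon$. Hence $\cos\theta\ge1-\epsilon^2\ge3/4$ and $\Delta/2-a\le\frac43a\epsilon^2$. Using $|\Phi''(x)|=|x|\phi(x)\le1/4$ twice, we get
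\[
\hat R\le\Phi(-a)+\frac{y^2}8\le R+\Big(\frac\Delta2-a\Big)\phi(a)+\frac{y^2}8\le R+\frac{\epsilon^2}3+\frac{\{\hat\beta^T(\hat\mu-\mu)\}^2}{2\Delta^2}.
\]
This proves the lemma.\qed

\medskip
The next two lemmas are stated for the first sample, with $H=H_x$, under (A1)--(A7). They apply equally to the second sample. Let $T\in\mathbb R^d$ have independent coordinates with density $K$, and extend $f$ by zero outside $\Omega$. By the symmetry of $K$, $P(u+HT\in\Omega)\ge2^{-d}-o(1)$ uniformly on the box. Therefore
\begin{equation}\label{mass}
EK_H(U-u)=Ef(u+HT)\asymp1,\qquad E_u|U-u|_2^2\lesssim E|HT|_2^2\lesssim r .
\end{equation}

We use the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), each of which costs a factor $2$. Let $\xi_i$ be independent integrable random vectors, and let $\varepsilon_i$ be uniform signs, independent of each other and of the $\xi_i$. If $\psi$ is $1$-Lipschitz with $\psi(0)=0$, and $F\ge0$ is convex and increasing, then
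\begin{equation}\label{contraction}
EF\Big(\sup_{|w|_1\le1}\Big|\sum_i\{\psi(w^T\xi_i)-E\psi(w^T\xi_i)\}\Big|\Big)\le EF\Big(4\Big|\sum_i\varepsilon_i\xi_i\Big|_\infty\Big).
\end{equation}

\begin{lem}\label{conc}
Let $W=X-\mu_X(u)$ and $b=b(u)$. With probability at least $1-O(p^{-M})$, simultaneously for all $u\in\Omega$ and $v\in\mathbb R^p$,
\[
|\hat E_ug-E_ug|\lesssim r|v|_1\qquad\text{for}\quad g=v^TW,\quad |v^TW|,\quad (v^TW)(b^TW).
\]
\end{lem}
\begin{proof}
Let $\zeta=(1,\,W,\,(b^TW)W)\in\mathbb R^{2p+1}$ and $\xi=K_H(U-u)\zeta$, with sample copies $\xi_i$. Put
\[
S(u)=\sup_{|w|_1\le1}\Big|\frac1{n_1}\sum_i(w^T\xi_i)_+-E(w^T\xi)_+\Big| .
\]
It is enough to show that $\sup_uS(u)\lesssim r$. Indeed, $K_H\ge0$, $x=x_+-(-x)_+$ and $|x|=x_++(-x)_+$. So, after the sums in \eqref{local} are divided by $n_1$, the two numerators differ by at most $2S(u)|v|_1$ and the two denominators by at most $S(u)$. The lemma then follows from \eqref{mass} and $|E_ug|\lesssim|v|_1$.

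Fix $u$. Given $U$, the variables $W_j$ and $b^TW$ are Gaussian with bounded means and variances, by (A5)--(A7). Hence $E(e^{c|\zeta_j|}\mid U)\lesssim1$ for some constant $c>0$ and all $j$. Take $\tau=h^dr$, so that $\tau K_H\lesssim r\to0$ and $n\tau r=\log p$. Since $\cosh x\le1+x^2e^{|x|}$,
\[
E\cosh\{4\tau K_H(U-u)\zeta_j\}-1\lesssim\tau^2EK_H(U-u)^2\lesssim\tau^2h^{-d}=\frac{\log p}n .
\]
Now \eqref{contraction} with $F(x)=e^{\tau x}$ gives
\[
Ee^{\tau n_1S(u)}\le2\sum_{j=1}^{2p+1}\big[E\cosh\{4\tau K_H(U-u)\zeta_j\}\big]^{n_1}\le p^{C_1}.
\]
Thus $P\{S(u)>Ar\}\le p^{C_1-An_1/n}$ for every $A>0$.

A crude grid makes this uniform in $u$. By (A1), (A4)--(A6) and $h^{-1}\le n\le p^{O(1)}$, the functions $K_H(U-u)$, $\mu_X(u)$ and $b(u)$ are bounded and Lipschitz in $u$ with constants $p^{O(1)}$. So $u\mapsto\xi$ has Lipschitz constant at most $p^{O(1)}(1+|X|_2^2)$, and the Lipschitz constant of $S$ has mean at most $p^{C_2}$. By Markov's inequality, it is at most $p^{C_2+M}$ outside an event of probability $p^{-M}$. A grid of mesh $rp^{-C_2-M}$ in $\Omega$ has $p^{O(1)}$ points. A union bound over the grid, with $A$ a large constant, completes the proof.
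\end{proof}

The bias is measured by the norm
\[
N(v)=r|v|_1+\sqrt{rs}\,|v|_2 .
\]

\begin{lem}\label{bias}
Let $g(t)=\mu_X(t)$ or $g(t)=\Sigma(t)b(u)$. Under (A8), for all $u\in\Omega$ and $v\in\mathbb R^p$,
\[
|v^T\{E_ug(U)-g(u)\}|\lesssim N(v).
\]
Without (A8), this holds for all $u$ at distance at least $\rho_0>0$ from $\partial\Omega$ once $n\ge n_0(\rho_0)$, with a constant independent of $\rho_0$.
\end{lem}
\begin{proof}
Let $m=E_uU-u$, so that $|m|_2\lesssim h$ by \eqref{mass}. Let $u_0$ be a boundary point nearest to $u$, at distance $\rho$. Since $ET=0$ and $f$ is Lipschitz on $\Omega$,
\begin{equation}\label{shift}
|m|_2\lesssim\big|E[HT\{f(u+HT)-f(u)\}]\big|_2\lesssim r+E\big[|HT|_2\,1\{|HT|_2>\rho\}\big].
\end{equation}
In particular $\rho|m|_2\lesssim r$. By (A6), (A7), \eqref{mass} and Taylor's formula, entry by entry,
\[
E_ug(U)-g(u)=Dg(u)m+O(r)=Dg(u_0)m+O(r),
\]
where $Dg$ is the Jacobian. Under (A8), $|Dg(u_0)m|_2\lesssim h\sqrt s=\sqrt{rs}$, which proves the first claim. If $\rho\ge\rho_0$, the last term of \eqref{shift} is at most $\rho_0^{-1}E[|HT|_2^21\{|HT|_2>\rho_0\}]=o(r)$. The entries of $Dg(u)m$ are then $O(r)$, which proves the second.
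\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}.}
Work on the event of Lemma~\ref{conc} for both samples. Fix any $u$ covered by Lemma~\ref{bias}, and suppress it from the notation. The rest of the argument is deterministic. Write $q(v)=(v^T\hat\Sigma v)^{1/2}$.

\medskip\noindent{\sc Step 1}. The kernel estimators. We claim that, for all $v\in\mathbb R^p$,
\begin{gather}
|v^T(\hat\mu_X-\mu_X)|+|v^T(\hat\mu_Y-\mu_Y)|+|v^T(\hat\Sigma-\Sigma)b|\lesssim N(v),\label{upper}\\
|v|_2\lesssim q(v)+r|v|_1 .\label{lower}
\end{gather}
As $\hat\Sigma$ is a convex combination of $\hat\Sigma_X$ and $\hat\Sigma_Y$, it suffices to treat one sample. We have $\hat\mu_X-\mu_X=\hat E_uW$, so Lemmas~\ref{conc} and \ref{bias} give the bound on the mean. Next,
\[
v^T\hat\Sigma_Xb=\hat E_u\{(v^TW)(b^TW)\}-(v^T\hat E_uW)(b^T\hat E_uW).
\]
The last product is $O(N(v)N(b))$, and $N(b)\lesssim rs+\sqrt{rs}\to0$. By Lemma~\ref{conc}, the first term is within $O(r|v|_1)$ of
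\[
v^TE_u\{\Sigma(U)b\}+E_u\{(v^T\eta)(b^T\eta)\},\qquad \eta=\mu_X(U)-\mu_X(u).
\]
The first summand is $v^T\Sigma b+O(N(v))$ by Lemma~\ref{bias}. The second is $O(r|v|_1)$ by (A6), (A7) and \eqref{mass}. This proves \eqref{upper}.

A Gaussian variable with variance $\sigma^2$ and any mean has first absolute moment at least $\sigma\sqrt{2/\pi}$. Applying this given $U$, after the Cauchy--Schwarz inequality and Lemma~\ref{conc}, we get
\[
(v^T\hat\Sigma_Xv)^{1/2}\ge\hat E_u|v^TW|-|v^T\hat E_uW|\ge\sqrt{2/(\pi L)}\,|v|_2-O(N(v)).
\]
Since $rs\to0$, the term $\sqrt{rs}\,|v|_2$ in $N(v)$ is absorbed, and \eqref{lower} follows.

\medskip\noindent{\sc Step 2}. The $\ell_1$ norm of $\hat\beta$. Let $e=\hat\delta-\hat\Sigma\beta=(\hat\delta-\delta)-\Delta(\hat\Sigma-\Sigma)b$. By \eqref{upper}, \eqref{lower} and $\Delta\ge B$, there is a constant $C_0$ such that
\begin{equation}\label{residual}
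|w^Te|\le C_0\Delta\{r|w|_1+\sqrt{rs}\,q(w)\}\qquad\text{for all }w\in\mathbb R^p .
\end{equation}
Take $C\ge2C_0$, so that $\lambda_n\ge2C_0r\Delta$. From now on, constants may also depend on $C$. Linear programming duality gives
\[
\min\{|x|_1:|\hat\Sigma x-e|_\infty\le\lambda_n\}=\sup\{w^Te-\lambda_n|w|_1:|\hat\Sigma w|_\infty\le1\},
\]
where the minimum of an empty set is $+\infty$. For $w$ as on the right, $q(w)^2\le|w|_1$, and so $\sqrt{rs}\,q(w)\le r|w|_1+s$. By \eqref{residual}, the supremum is at most $C_0\Delta s$. Hence a minimizer $x$ exists, $\beta+x$ is feasible in \eqref{lp}, and
\[
|\hat\beta|_1\le|\beta|_1+|x|_1\lesssim\Delta s .
\]

\noindent{\sc Step 3}. The excess risk. For any $t\in\Omega$, (A7) and (A5) give
\[
\Delta(t)=b(t)^T\delta(t)\le b(t)^T\delta(u)+O(1)\lesssim\Delta(u).
\]
Thus $\lambda_n\lesssim r\Delta$. Let $v=\hat\beta-\beta$, so that $|v|_1\lesssim\Delta s$. By \eqref{lp} and \eqref{residual},
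\[
q(v)^2=v^T(\hat\Sigma\hat\beta-\hat\delta)+v^Te\lesssim\Delta^2rs+\Delta\sqrt{rs}\,q(v).
\]
Hence $q(v)\lesssim\Delta\sqrt{rs}$, and \eqref{lower} yields $|v|_2\lesssim\Delta\sqrt{rs}$. In particular $|\hat\beta|_2\lesssim\Delta$, so \eqref{upper} gives
\[
|\hat\beta^T(\hat\mu-\mu)|\lesssim N(\hat\beta)\lesssim\Delta\sqrt{rs}.
\]
Lemma~\ref{risk} now shows that $0\le\hat R(u)-R(u)\lesssim rs$. This proves \eqref{bound} and its interior version.

Finally, for each fixed $\rho_0>0$, with probability tending to one,
\[
0\le E_U\hat R(U)-E_UR(U)\le O(rs)+P\{{\rm dist}(U,\partial\Omega)<\rho_0\}.
\]
Letting $n\to\infty$ and then $\rho_0\to0$ proves the last assertion.\qed

\medskip\noindent{\bf Proof of Theorem~\ref{counter}.}

\noindent{\sc Step 1}. The models. Let $p\to\infty$ through even integers and take $n_1=n_2=\lceil p^{5/2}\log p\rceil$, so that $r\asymp1/p$. Let $U$ be uniform on $[0,1]$, and take $K(x)=\frac{15}{16}\{(1-x^2)_+\}^2$, $H_x=2p^{-1/2}$ and $H_y=p^{-1/2}$. With $1_p$ the vector of ones, set
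\[
\Sigma=I_p,\qquad \mu_Y(t)=g(t)1_p,\qquad \mu_X(t)=\delta+g(t)1_p .
\]
Here $g$ is a fixed smooth function and $\delta$ is a constant unit vector. Then $\beta=\delta$, $\Delta=1$ and $s\le\sqrt p$, so (A1)--(A6) hold and $rs\to0$. We make the following choices.
\begin{itemize}
\item[(i)] Let $g(t)=t$ on $[1/4,3/4]$ with $g'(0)=g'(1)=0$, so that (A8) holds. Let half of the entries of $\delta$ equal $\sqrt{2/p}$ and the rest vanish. Fix $u\in(1/4,3/4)$.
\item[(ii)] Let $g(t)=t$ and $\delta=(1,-1,0,\dots,0)^T/\sqrt2$, so that (A7) holds. Fix $u=0$.
\end{itemize}

\noindent{\sc Step 2}. The limit of $\hat\beta(u)$. Put $\omega=1_p/\sqrt p$. For large $p$, under $E_u$ the vector $X-\mu_X(u)$ has the law of $G+2Q\omega$. Here $G\sim N_p(0,I_p)$ is independent of $Q$, whose density is $K$ in case (i) and $2K1_{(0,\infty)}$ in case (ii). For the second sample the corresponding law is that of $G+Q\omega$.

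The averages $n_1^{-1}\sum_iK_{H_x}(U_i-u)(\cdot)$ of $1$, $W$ and $WW^T$ have $O(p^2)$ entries in all. Each has variance $O(1/(nh))=O(1/(p^2\log p))$, so their total mean squared deviation tends to zero. The same holds for the second sample. Since $|E_uW|_2$ and $\|E_uWW^T\|$ are bounded, we obtain, in the Euclidean and operator norms,
\[
\hat\delta=\delta+\nu\omega+o_P(1),\qquad \hat\Sigma=I_p+\gamma\omega\omega^T+o_P(1),
\]
where $\nu=EQ$ and $\gamma=\frac52{\rm Var}(Q)>0$. With probability tending to one, $\hat\Sigma$ is invertible, so \eqref{lp} is feasible and $|\hat\Sigma\hat\beta-\hat\delta|_2\le\sqrt p\,\lambda_n\to0$. Therefore
\[
\hat\beta=\delta+\kappa\omega+o_P(1),\qquad \kappa=\frac{\nu-\gamma\,\omega^T\delta}{1+\gamma}.
\]

\noindent{\sc Step 3}. The risk. In case (i), $\nu=0$ and $\omega^T\delta=1/\sqrt2$. In case (ii), $\nu>0$ and $\omega^T\delta=0$. In both cases $\kappa$ is a nonzero constant and $1+\kappa\,\omega^T\delta>0$. So $\cos\theta$ in \eqref{formula} converges in probability to a constant $c_0\in(0,1)$. For $a\ge0$, the expression for $\hat R$ in \eqref{formula} is smallest at $y=0$. Hence
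\[
\hat R(u)-R(u)\ge c_1-o_P(1),\qquad c_1=\Phi(-c_0/2)-\Phi(-1/2)>0 .
\]
This proves (ii). In case (i), $c_1$ does not depend on $u\in(1/4,3/4)$, and bounded convergence gives $E\int_{1/4}^{3/4}\{c_1-\hat R(u)+R(u)\}_+\,du\to0$. As $\hat R\ge R$ everywhere, $E_U\hat R(U)-E_UR(U)\ge c_1/2-o_P(1)$, which proves (i).\qed

\end{document}
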